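# Causal discovery and counterfactual identification from observational data across drifting environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from several domains are usually exploited by searching for what stays invariant. From that viewpoint a change of domain is worth a soft intervention with unknown targets, and with latent confounders one learns only an equivalence class. We show that the changes themselves can carry far more information. We consider domains that descend from a common population, in which the distribution of each exogenous variable undergoes neutral (Wright–Fisher) drift at its own unknown speed. The observed variables are discrete. The mechanisms and latent confounders are arbitrary, except that private noise can occasionally override each mechanism.

For almost all speeds, we prove that two observations per domain identify the entire causal diagram, including every latent variable and its children, without faithfulness. As the number of observations per domain grows, every interventional and counterfactual distribution is identified. Passive data thus determine strictly more than all experiments in a single domain. The amounts of drift may be unknown and arbitrarily small, provided that domains come in cohorts of equal age. When only some private noises drift, each is worth a randomized experiment on its child. Finally, we give a polynomial-time discovery algorithm for bounded degree and comparable speeds.

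## 1 Introduction

A scientist may want three things from a causal system: its diagram, the effects of interventions, and its counterfactuals [2]. A single observational distribution generally settles none of them. Even the collection of all interventional distributions almost never determines the counterfactual ones [3]. Data from several domains, such as laboratories or species, supply further constraints, and it is natural to ask how far these reach.

Li, Jaber and Bareinboim [1] answered this question for one type of constraint, namely equalities between conditional distributions. For such constraints, observational data from several domains are equivalent to soft interventions with unknown targets [4], and the object of learning is an equivalence class called the S-PAG. They also argue that a domain is not an intervention, partly because it can change the distribution of the latent variables. For observational data, however, this difference plays no role in their characterization. If every mechanism shifts, no invariance across domains is implied at all.

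We show that the difference can be decisive. Think of cell lines derived from one stock and propagated separately. The frequencies of their hidden characteristics wander at random, and older lines have wandered further. The standard model of this process is neutral drift [13, 14]. Its small increments have the same covariance as the random, dense distribution shifts studied in statistics [5].

Two units from a drifted domain are partial twins: they share each exogenous variable with a probability that grows with the age of the domain. If the variables drift at different speeds, the dependence on age can be taken apart. This yields the data one would have seen had any chosen exogenous variables been held fixed.

Table 1 places the result among earlier work. Without latent confounders, independent or sparse mechanism changes identify the diagram [6, 7]. Multiple environments can also detect confounding [8], and they identify confounded diagrams in linear models [9]. The closest result is that of Montagna and Locatello [10], who identify the diagram and the counterfactuals from three environments when the model is invertible and unconfounded. Montagna [11] explains why a technique of that kind does not extend to nonlinear confounded models. We treat nonlinear, non-invertible, confounded models. The price is many more domains and a model of how they arise.

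| Work | Mechanisms | Latent confounders | Domains | Identified |
|---|---|---|---|---|
| [1, 4] | arbitrary | yes | some invariances | equivalence class |
| [6, 7] | arbitrary | no | independent or sparse changes | diagram |
| [9] | linear | yes | sufficient variability | mixed graph |
| [10] | invertible | no | three environments | diagram, counterfactuals |
| Thms. 1, 2 | discrete, with a leak | yes | drifting cohorts | diagram with all latents, counterfactuals |

*Table 1: What observational data from multiple domains identify.*

Our contributions are as follows.

1. **Identification of the diagram.** Pairs of observations from finitely many cohorts of unknown ages determine the full diagram (Thm. 1).
2. **Collapse of the causal hierarchy.** Observational data determine all counterfactuals (Thm. 2). Under partial drift, they determine the effects of all hard interventions on the variables whose private noise drifts (Thm. 3).
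3. **Learning algorithm.** For bounded degree and comparable speeds, polynomially many domains of suitable ages suffice to recover the diagram (Thm. 4).

### 1.1 Preliminaries and Notation

**Structural causal model (SCM).** The observed variables $\mathbf V=(V_1,\dots,V_n)$, $n\ge2$, have finite ranges with at least two values each. The exogenous variables $\mathbf U=(U_1,\dots,U_L)$ are independent, with arbitrary laws $P_j$ on Polish spaces. The equations are
$$V_i\leftarrow f_i(\mathbf{Pa}_i,\mathbf U^i,W),\qquad \mathbf{Pa}_i\subseteq\mathbf V,\quad \mathbf U^i\subseteq \mathbf U .$$
The unobserved *context* $W$ is independent of $\mathbf U$ and common to all units of a domain. It allows arbitrary, dependent changes in all mechanisms, as the selection nodes of [1] do. The *diagram* $G$ is the acyclic graph on $\mathbf V\cup\mathbf U$ given by the arguments of the $f_i$. An exogenous variable with several children is a *confounder*.

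**Counterfactuals.** The *response function* of $V_i$ is $R_i(y)=f_i(y,\mathbf U^i,W)$, where $y$ ranges over the values of $\mathbf{Pa}_i$. The law of $R=(R_1,\dots,R_n)$ determines every interventional and counterfactual probability [2].

**Edge strength.** The strength of $V_k\to V_i$ is the maximum of $P(R_i(y)\ne R_i(y'))$ over $y,y'$ differing only at $V_k$. The strength of $U_j\to V_i$ is the maximum over $y$ of the probability that $R_i(y)$ changes when $U_j$ is redrawn. We delete edges of strength zero and childless exogenous variables, which alters the model only on a null set. This convention is not faithfulness: average effects may cancel exactly.

**Neutral drift.** The Wright–Fisher (Fleming–Viot) process $(\xi^s)_{s\ge0}$ started at a law $P$ is a random probability measure that evolves in $s$. On a finite set it is the martingale diffusion with covariance $\mathrm{diag}(\xi)-\xi\xi^\top$. In general, its law at time $s$ is given by the following *sampling rule* [13, 14].

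> To generate $m$ independent draws from $\xi^s$, start with $m$ singleton blocks and let every pair of blocks merge at rate one for time $s$. Then give each block an independent value from $P$.

We let $\xi^\infty$ be the point mass at one draw from $P$.

**Multi-domain setup.**

1. **Domains.** For $\sigma\in[0,\infty]^L$, a domain with drift $\sigma$ is obtained by drawing $W$ and replacing each $P_j$ by $\xi_j^{\sigma_j}$, all independently. Its observational distribution is the random vector $Z(\sigma)$.
2. **Distributions.** $D_m(\sigma)=E[Z(\sigma)^{\otimes m}]$ is the joint law of $m$ observations from one such domain.
3. **Speeds.** A *model* $M$ is an SCM together with speeds $r\in[0,\infty)^L$. A domain of *age* $t$ has drift $\sigma=tr$. The model is *dense* if all $r_j>0$.
4. **Cohorts.** Cohort $g$ is a supply of independent domains of one age $t_g>0$. Different cohorts have different ages.

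Two models, each with its own ages, *agree at order $m$* if $D_m(t_gr)=D'_m(t'_gr')$ for every cohort $g$. Neither the number of exogenous variables nor their ranges and speeds are given to the learner.

## 2 Identifiability from Drifting Domains

We call a model *regular* if it satisfies two assumptions.

**Assumption 1 (Leak).** Each $V_i$ has an exogenous parent $\varepsilon_i$ with no other child. For every value $a$ of $V_i$ there is a set $A_{i,a}$, of probability at least some $\eta>0$, such that $f_i=a$ whenever $\varepsilon_i\in A_{i,a}$. □

Such leaks are familiar from noisy-OR models [15]. Any SCM acquires one if each mechanism is overridden with an arbitrarily small probability.

**Assumption 2 (Non-resonance).** The nonzero speeds are linearly independent over $\mathbb Q$. □

This holds for Lebesgue-almost every choice of the nonzero speeds. Appendix A.3 discusses both assumptions, and Appendix A.1 contains all proofs.

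### 2.1 Separating the exogenous variables

The data lie on the single ray $\sigma=tr$. Non-resonance lets us leave it.

**Lemma 1 (Separation).** Suppose Assumption 2 holds, and let $\sigma\in[0,\infty]^L$ vanish wherever $r$ does. Then $D_m(\sigma)$ is a linear combination of the laws $D_m(t_gr)$ of any $m^L$ cohorts. The weights depend only on $m$, $\sigma$, $r$ and the ages. □

The main work is to find the unknown speeds and ages, to learn which speed belongs to which part of the system, and to turn the laws $D_m(\sigma)$ into causal quantities.

### 2.2 The causal diagram

Let $F_I(t)$ be the probability that two units from a domain of age $t$ differ exactly on the coordinates $I\subseteq[n]$. By the sampling rule, they have separate draws of $U_j$ with probability $\zeta_j=e^{-r_jt}$, and otherwise share it. Hence
$$F_I(t)=\sum_{J\subseteq[L]}\ \prod_{j\in J}\zeta_j\prod_{j\notin J}(1-\zeta_j)\;q_J(I),\tag{1}$$
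where $q_J(I)$ is the probability that redrawing $U_J$ changes exactly the coordinates $I$. For $I\neq\emptyset$, the coefficient of the monomial $\zeta_j$ is $\beta_j(I):=q_{\{j\}}(I)$.

**Proposition 1 (Graphical criterion).** Under Assumption 1:

1. $U_j\to V_i$ if and only if $\beta_j(\{i\})>0$.
2. For $k\ne i$, $V_k\to V_i$ if and only if $\beta_j(\{k,i\})>0$ for some $U_j$ whose only child is $V_k$.

Suppose every node has at most $d$ parents and at most $d$ children, and all strengths are at least $\kappa$. Then each edge has such a coefficient of size at least $\beta_0:=\kappa\eta^{3d}$. □

**Theorem 1 (Identification of the diagram).** For every $L_0$ there is a number $K$ with the following property. Suppose two dense regular models, with at most $L_0$ exogenous variables each, agree at order 2 on at least $K$ cohorts. Then, after renaming exogenous variables, they have the same diagram. Moreover $r=cr'$ and $t'_g=ct_g+\tau$ for constants $c>0$ and $\tau$. □

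Order 2 is optimal, because $D_1=P(\mathbf V)$ at every age.

**Example 1.** Consider $X\to Y$ with a confounder $U$. In a dense model both mechanisms shift, so the S-PAG leaves the edge unoriented. Yet three speeds appear in (1). The speed of $U$ appears in both $F_{\{X\}}$ and $F_{\{Y\}}$, which reveals the confounder. The speed of $\varepsilon_X$ appears in $F_{\{X\}}$ and $F_{\{X,Y\}}$ but not in $F_{\{Y\}}$, which reveals $X\to Y$. □

### 2.3 Interventional and counterfactual distributions

Our main result is that the diagram is only the beginning of what these data determine.

**Theorem 2 (Collapse of the hierarchy).** Let $M$ be dense and regular.

1. If a dense regular model $M'$ agrees with $M$ at every order on infinitely many cohorts, then $M$ and $M'$ have the same diagram and the same law of $R$. Hence all their interventional and counterfactual distributions coincide.
2. Given the diagram, speeds and ages, each probability $P(R=\rho)$ is within $C_1e^{-C_2m}$ of an explicit linear function of the order-$m$ laws of any $m^L$ cohorts. The constants $C_1,C_2>0$ depend only on $G$, the ranges and $\eta$. □

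In part 1 the ages are unknown and may all lie in an arbitrarily short interval $(0,t_0)$.

The proof uses Lemma 1 to fix every confounder, which makes each domain unconfounded. Several entries of each conditional probability table can then be measured within one domain. Their joint moments become counterfactual probabilities when the private noise is fixed as well. At that point most entries can no longer be observed, so we reach it by extrapolating from small drift.

**Example 2.** Let $X=\varepsilon_X$ be a fair coin. Let $\varepsilon_Y$ choose each of the responses $Y=0$ and $Y=1$ with probability $(1-\pi)/2$, and each of $Y=X$ and $Y=1-X$ with probability $\pi/2$, where $0\le\pi<1$. The observational and interventional distributions are the same for every $\pi$. No experiment in this domain detects the edge or determines $\pi=P(Y_0\ne Y_1)$. Across drifting domains, however,
$$F_{\{X,Y\}}=\tfrac{\pi}{2}\,\zeta_X+\left(\tfrac14-\tfrac\pi2\right)\zeta_X\zeta_Y .$$
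So these observational data are strictly more informative than the whole interventional layer. □

### 2.4 Partial drift

Some exogenous variables may not drift, such as measurement noise or a stable confounder. Let $\mathbf T$ be the set of variables $V_i$ for which $\varepsilon_i$ has positive speed.

**Theorem 3 (Drift replaces hard interventions).** Suppose two regular models, with the same ages, agree at every order on infinitely many cohorts. Then they have the same set $\mathbf T$, and the same distribution $P(\mathbf v\mid do(\mathbf x))$ for every $\mathbf X\subseteq\mathbf T$ and every $\mathbf x$. □

This complements Theorem 1 of [1]. Judged by its invariances, a domain shift is a soft intervention with unknown targets. When the shifts arise by drift, their distribution supplies hard interventions with known targets.

## 3 Causal Discovery From Drifting Domains

We now turn Proposition 1 into a finite-sample procedure. Assume that the ages are known, that all speeds lie in $[1,3/2]$, and that the numbers $z_j=e^{-r_j}$ are at least $\gamma$ apart. For speeds drawn uniformly from this interval, $1/\gamma$ is polynomial in $L$ with high probability. The algorithm is given $d$, $\gamma$, $\beta_0$ and $L$; an upper bound on $L$ suffices. Define $T$, $\delta$ and $\theta$ by
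$$e^{T/2}=7(2d+1)L^2(8/\gamma)^{4d}/\beta_0,\qquad \delta=2L^2e^{-2T},\qquad \theta=\beta_0e^{-3T/2}.$$
We identify a polynomial $p$ of degree at most $2d$ with its coefficient vector.

> **Algorithm 1: Discovery from drift**
>
> **Input:** two units from each of $N$ domains at each age $T,T+1,\dots,T+4d$.
> **Output:** a diagram on $\mathbf V\cup\mathbf U$.
>
> **Phase I: Find the exogenous variables.** For each $I$ with $|I|\in\{1,2\}$, use the empirical frequencies $\hat F_I$ to compute
> $$H_I=\big(\hat F_I(T+a+b)\big)_{a,b=0}^{2d}+2(2d+1)\delta\,\mathrm{Id},$$
> $$\mathcal Z_I=\Big\{z\in[0,1]:\min_{p(z)=1}p^\top H_Ip\ge\theta\Big\}.$$
> Cluster $\bigcup_I\mathcal Z_I$ by linking points at distance less than $\gamma/2$. Create one exogenous node for each cluster.
>
> **Phase II: Add the edges.**
> *Rule 1.* If the cluster of $U$ meets $\mathcal Z_{\{i\}}$, add $U\to V_i$.
> *Rule 2.* If the only child of $U$ is $V_k$ and its cluster meets $\mathcal Z_{\{k,i\}}$, $i\neq k$, add $V_k\to V_i$.

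Phase I is a regularized form of Capon's spectral estimator [18].

**Theorem 4 (Soundness and completeness).** Suppose Assumption 1, the degree and strength bounds of Proposition 1, and the above conditions on the speeds hold. If
$$N\ge e^{4T}\log\big(2n^2(4d+1)/\alpha\big),$$
then Algorithm 1 returns $G$ with probability at least $1-\alpha$. For fixed $d$, the required number of domains and the running time are polynomial in $L$, $1/\gamma$, $1/\kappa$, $1/\eta$ and $\log(1/\alpha)$. □

Only a gap between the speeds is needed here, in place of Assumption 2.

## 4 Conclusions

Under independent neutral drift, observational data from many domains determine the causal diagram, its latent variables and all three layers of the causal hierarchy. In this precise sense, changes of domain can be more informative than any experiment within one domain.

The results have limits. They require replicate domains and a specific law of drift. The counterfactuals identified are those of the founding population, averaged over contexts, and not those of an individual domain. Extrapolation from young cohorts can greatly amplify sampling error, and we claim no polynomial sample bound for Theorems 1–3. Theorem 4 avoids this difficulty by using old cohorts, whose domains are nearly homogeneous. Sharp rates and non-neutral drift remain open.

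## Appendix

### A.1 Proofs

#### A.1.1 Background results

We use five known facts.

**(B1)** [13, 14] Start the merging process from infinitely many blocks. Its number of blocks $B_s$ is finite for $s>0$ and takes every positive integer value with positive probability. It drops from $b$ to $b-1$ at rate $\binom b2$. Letting $m\to\infty$ in the sampling rule gives $\Pr(\xi^s(A)=1)=E[P(A)^{B_s}]$.

**(B2)** [14] The process $\xi^s(A)$ is a continuous martingale with quadratic variation at most $s/4$. The exponential martingale inequality therefore gives $\Pr(\xi^s(A)\le P(A)-a)\le e^{-2a^2/s}$ for $a>0$.

**(B3)** (Rolle's theorem) A nontrivial real combination of $k$ functions $e^{-\lambda t}$ with distinct real $\lambda$ has fewer than $k$ real zeros.

**(B4)** (Ax [16]) Let $y_1,\dots,y_k$ be analytic functions of $t$ near a point, such that no nontrivial rational combination of them is constant. Then $\mathbb C(t,y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

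**(B5)** (O-minimality [17, 19]) Consider a family of subsets of $\mathbb R$ defined by one first-order formula in $+,\times,<,\exp$ with real parameters. There is a $K$ such that every member with at least $K$ points contains an interval.

We also use one elementary observation.

**(O)** Let $r_1,\dots,r_k>0$ be rationally independent. Suppose the exponents $\lambda$ that occur in a sum $\sum_\lambda C_\lambda e^{-\lambda t}$ are subset sums of the $r_j$, and that every $r_j$ occurs. Then the function determines the $r_j$. Indeed, they are exactly the positive exponents that are not sums of two or more positive exponents.

#### A.1.2 Proof of Lemma 1

The merging process leaves a partition with $b$ blocks at rate $\binom b2$ and moves to one with $b-1$ blocks. These rates are distinct. So its transition probabilities are linear combinations of $e^{-\binom b2s}$, $1\le b\le m$. Applying the sampling rule independently to each $U_j$ gives
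$$D_m(\sigma)=\sum_{b\in[m]^L}C_b\exp\Big(-\sum_j\tbinom{b_j}{2}\sigma_j\Big).\tag{2}$$
The coefficients $C_b$ do not depend on $\sigma$, and infinite $\sigma_j$ are covered by taking limits.

Set $\sigma_j=0$ wherever $r_j=0$ and collect terms, so that $b$ is indexed by the drifting variables only. On the ray $\sigma=tr$ the exponents are $\lambda_b=\sum_j\binom{b_j}2r_j$. They are distinct by Assumption 2, and there are at most $m^L$ of them. By (B3), the matrix $(e^{-\lambda_bt_g})_{g,b}$ has full column rank. Solve for the $C_b$ and substitute in (2). □

#### A.1.3 Proof of Proposition 1

Consider two units that share $W$ and all exogenous variables except $U_j$. To *force* $V_h$ to the value $a$ means to require $\varepsilon_h\in A_{h,a}$.

*Part 1.* Suppose the units differ only at $V_i$. Then the parents of $V_i$ agree, so $R_i$ has changed, and $U_j\to V_i$.

Conversely, suppose $U_j\to V_i$, and let $y$ attain the strength of this edge. Let $\mathbf K$ consist of $\mathbf{Pa}_i$, the children of $V_i$, and the children of $U_j$ other than $V_i$. Force $\mathbf{Pa}_i$ to $y$ and the rest of $\mathbf K$ to arbitrary values. The noises used for forcing are shared by the two units. They are also independent of the event that $R_i(y)$ changes. Since $|\mathbf K|\le3d$, all these events occur together with probability at least $\kappa\eta^{3d}$.

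On their intersection, the units agree on $\mathbf K$ and differ at $V_i$. Every other variable has the same response function in both units and is not a child of $V_i$. It therefore agrees, by induction along a topological order.

*Part 2.* Suppose the only child of $U_j$ is $V_k$, so that $R_i$ is the same in both units. If the units differ exactly at $V_k$ and $V_i$, some parent of $V_i$ differs. That parent must be $V_k$.

Conversely, suppose $V_k\to V_i$, let $y,y'$ attain the strength, and take $U_j=\varepsilon_k$. Force $V_k$ to $y_k$ in one unit and to $y'_k$ in the other. Force the other parents of $V_i$ according to $y$. Force the remaining children of $V_k$ and $V_i$, other than $V_i$ itself, to arbitrary values. These are at most $3d$ independent requirements, and they are independent of $R_i$. When also $R_i(y)\ne R_i(y')$, the same induction shows that the units differ exactly at $V_k$ and $V_i$.

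Every model has some finite $d$ and positive $\kappa$, so the qualitative statements follow too. □

#### A.1.4 Proof of Theorem 1

Write $F=(F_I)_I$ for the first model and $F'$ for the second. Primes never denote derivatives.

*Step 1: the ages are analytically related.* We have
$$q_J(\emptyset)=\sum_{\mathbf v}E\big[P(\mathbf v\mid W,U_{[L]\setminus J})^2\big],$$
which is non-increasing in $J$ by Jensen's inequality. Also $q_{\{j\}}(\emptyset)<1=q_\emptyset(\emptyset)$ by Proposition 1. Let $J$ be random, with the weights in (1). Then for $t>0$,
$$\frac{d}{dt}F_\emptyset(t)=\sum_jr_j\zeta_j\,E\big[q_{J\setminus\{j\}}(\emptyset)-q_{J\cup\{j\}}(\emptyset)\big]>0,$$
because $J=\emptyset$ has positive probability. Moreover $F_\emptyset(t)\to1$ as $t\to\infty$. The same holds for $F'_\emptyset$. Thus $\varphi=(F'_\emptyset)^{-1}\circ F_\emptyset$ is analytic and increasing on an open half-line that contains every $t_g$, and $t'_g=\varphi(t_g)$.

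The set $\{t>0:F(t)=F'(t')\text{ for some }t'>0\}$ contains every $t_g$. By (1), it is defined by one of finitely many formulas that depend only on $L_0$, with the speeds and the numbers $q_J(I),q'_J(I)$ as parameters. Choose $K$ by (B5). The set then contains an interval, on which
$$F(t)=F'(\varphi(t)).\tag{3}$$

*Step 2: $\varphi$ is affine.* Suppose it is not. By Assumption 2, no nontrivial rational combination of the $L+L'$ functions $r_jt$ and $r'_k\varphi(t)$ is then constant. Put $\zeta'_k=e^{-r'_k\varphi(t)}$. By (B4),
$$\operatorname{trdeg}\ \mathbb C(t,\varphi,\zeta,\zeta')\ge L+L'+1.\tag{4}$$

Now regard $F_{\{1\}}$ and $F_{\{2\}}$ as polynomials in $\zeta$. Consider their Jacobian at $\zeta=0$ with respect to the coordinates of $\varepsilon_1$ and $\varepsilon_2$. By Proposition 1 it is diagonal with positive diagonal entries, so the two polynomials are algebraically independent. The functions $\zeta_j(t)$ are algebraically independent as well, since distinct monomials in them have distinct exponents. Hence $F_{\{1\}}(t)$ and $F_{\{2\}}(t)$ are algebraically independent functions.

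By (3), both functions lie in $\mathbb C(\zeta)\cap\mathbb C(\zeta')$. Therefore $\operatorname{trdeg}\mathbb C(\zeta,\zeta')\le L+L'-2$. Adjoining $t$ and $\varphi$ raises the degree by at most two, which contradicts (4). So $\varphi(t)=ct+\tau$ with $c>0$. By analyticity this holds on the whole half-line.

*Step 3: comparing coefficients.* By (B3), $F(t)=F'(ct+\tau)$ identically. Every exogenous variable has a child, so by Proposition 1 every speed occurs as an exponent. By (O), we have $L=L'$ and $r=cr'$ after renaming. Comparing coefficients gives $\beta_j(I)=e^{-r'_j\tau}\beta'_j(I)$ for all $I\ne\emptyset$. The same coefficients are thus positive in both models, and Proposition 1 gives the same diagram. □

#### A.1.5 Proof of Theorem 2

We prove part 2 first. Fix a possible value $\rho=(\rho_1,\dots,\rho_n)$ of $R$. A *cell* is a pair $(i,y)$, where $y$ is a value of $\mathbf{Pa}_i$. Let $Q\ge 2$ be the number of cells, and put $\Lambda=L\binom Q2$.

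*Step 1: fixing the confounders.* Let $\sigma^s$ equal $\infty$ on the confounders and $s$ on the other exogenous variables. In a domain with drift $\sigma^s$, the context and the confounders are constant. Within that domain, the response functions $R_1,\dots,R_n$ of a unit are therefore independent.

Let $k_i(a\mid y)$ be the probability within the domain that $R_i(y)=a$. The value of $\mathbf{Pa}_i$ does not depend on $R_i$. So $k_i(a\mid y)=Z(V_i=a\mid\mathbf{Pa}_i=y)$ whenever $Z(\mathbf{Pa}_i=y)>0$.

*Step 2: a polynomial whose constant term is the target.* Define
$$H(s)=E\prod_{(i,y)}k_i(\rho_i(y)\mid y).$$
Draw $Q$ units from one domain and assign one to each cell. Then $H(s)$ is the probability that, for every cell $(i,y)$, its unit has $R_i(y)=\rho_i(y)$. As in (2), $H$ is a polynomial of degree at most $\Lambda$ in $e^{-s}$. At $s=\infty$ the $Q$ units coincide. The constant term of the polynomial is therefore $P(R=\rho)$.

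*Step 3: the polynomial is nearly observable for small $s$.* We may assume $m\ge Q$, since smaller $m$ are covered by enlarging $C_1$. Put $h=\lfloor m/Q\rfloor$, and give each cell its own batch of $h$ among the $m$ units. Let $\mathcal E$ be the following observable event: for every cell $(i,y)$, its batch contains a unit with $\mathbf{Pa}_i=y$, and the first such unit has $V_i=\rho_i(y)$. By Step 1, the probability of $\mathcal E$ given the domain is
$$\prod_{(i,y)}k_i(\rho_i(y)\mid y)\,\Big[1-\big(1-Z(\mathbf{Pa}_i=y)\big)^h\Big].$$

Let $Q_0$ be the number of leak sets. By (B2), they all retain mass at least $\eta/2$, except with probability at most $Q_0e^{-\eta^2/(2s)}$. When they do, $Z(\mathbf{Pa}_i=y)\ge(\eta/2)^n$ for every cell. Consequently, for $0\le s\le\Lambda/h$,
$$|H(s)-D_m(\sigma^s)(\mathcal E)|\le Q\big(1-(\eta/2)^n\big)^h+Q_0e^{-\eta^2h/(2\Lambda)}.\tag{5}$$

*Step 4: extrapolation.* Lagrange interpolation at the nodes $e^{-\ell/h}$, $0\le\ell\le\Lambda$, evaluated at zero, gives
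$$P(R=\rho)=\sum_{\ell=0}^\Lambda w_\ell H(\ell/h),\qquad w_\ell=\prod_{\substack{0\le a\le\Lambda\\ a\ne\ell}}\big(1-e^{(a-\ell)/h}\big)^{-1}.$$
Each factor has absolute value at most $2h$, so $|w_\ell|\le(2h)^\Lambda$. The bound in (5) is exponentially small in $h$, while these weights grow only polynomially. Hence
$$\Big|P(R=\rho)-\sum_{\ell=0}^\Lambda w_\ell\,D_m(\sigma^{\ell/h})(\mathcal E)\Big|\le C_1e^{-C_2m}.\tag{6}$$
By Lemma 1, the sum in (6) is a linear function of the cohort laws. This function depends on the model only through its diagram, speeds and ages. Part 2 follows.

*Part 1.* By Theorem 1, the diagrams coincide. Rescale the speeds and ages of $M'$ so that $r'=r$ and $t'_g=t_g+\tau$. By symmetry we may assume $\tau\ge0$. For each $m$, the identity $D_m(tr)=D'_m((t+\tau)r)$ holds at infinitely many $t$. By (2) and (B3), it also holds at $t=0$.

Fix a value $a$ of $V_1$, and consider the event that all $m$ units have $V_1=a$. Under $D_m(0)$ its probability is at most $(1-\eta)^m$, which tends to zero. Suppose $\tau>0$. Under $D'_m(\tau r)$ its probability is at least the probability that the drifted law of $\varepsilon'_1$ is concentrated on $A'_{1,a}$. By (B1) this is positive, and it does not depend on $m$. This contradiction shows that $\tau=0$.

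The sum in (6) is therefore the same for both models. Letting $m\to\infty$ gives $P(R=\rho)=P'(R=\rho)$. □

#### A.1.6 Proof of Theorem 3

*Step 1: matching the speeds.* Let $Z^*$ be the conditional law of $\mathbf V$ given $W$ and all drifting variables. Let $Z^{*j}$ be the same quantity with the drifting variable $U_j$ redrawn. Expanding as in (1), the coefficient of $\zeta_j$ in $D_2(tr)$ is
$$E[Z^*\otimes Z^{*j}]-E[Z^*\otimes Z^*]=-\tfrac12E\big[(Z^*-Z^{*j})^{\otimes2}\big].$$
If this vanishes, then $Z^*$ almost surely does not depend on $U_j$. We may then reset $r_j$ to zero without changing any cohort law. This never happens for $U_j=\varepsilon_i$, because $Z^*(V_i=a)$ is one on $A_{i,a}$ and zero on the other leak sets of $V_i$. So $\mathbf T$ is unaffected.

After these resets, (B3) and (O) show that the two models have the same nonzero speeds. Match their drifting variables accordingly. By Lemma 1, $Z(\sigma)$ and $Z'(\sigma)$ have the same moments for every $\sigma$ supported on the drifting variables. Being bounded, they have the same law.

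*Step 2: finding $\mathbf T$.* For a drifting $U_j$, take $\sigma_j=\infty$ and all other coordinates zero. If $U_j=\varepsilon_i$, then with positive probability $V_i$ is constant under $Z(\sigma)$. Otherwise every value of $V_i$ has $Z(\sigma)$-probability at least $\eta$. The two models thus have the same $\mathbf T$, and its private noises are matched.

*Step 3: a formula for the effect.* Fix $\mathbf X\subseteq\mathbf T$ and $\mathbf x$. Give $\varepsilon_i$ drift $s_i>0$ for each $V_i\in\mathbf X$, and give every other variable drift zero.

Let $\mathbf V_{\mathbf x}$ be the solution under $do(\mathbf x)$. It does not depend on the noises $\varepsilon_i$ of $\mathbf X$. A unit has $\mathbf X=\mathbf x$ if and only if $\mathbf V_{\mathbf x}$ satisfies the original equation of every $V_i\in\mathbf X$, and in that case $\mathbf V=\mathbf V_{\mathbf x}$.

Let $\Gamma_i(w)$ be the set of values of $\varepsilon_i$ for which the $i$th of these equations holds almost surely in context $w$. It contains $A_{i,x_i}$, so its probability $\pi_i(w)$ is at least $\eta$. By Fubini's theorem, $Z(\mathbf X=\mathbf x)=1$ if and only if the drifted law of each $\varepsilon_i$ is concentrated on $\Gamma_i(W)$. On that event $Z=P(\cdot\mid do(\mathbf x),W)$. By (B1),
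$$E\big[\mathbf 1\{Z(\mathbf X=\mathbf x)=1\}\,Z(\mathbf v)\big]=\int\prod_{V_i\in\mathbf X}E\big[\pi_i^{B_{s_i}}\big]\,d\nu(\pi).\tag{7}$$
Here $\nu$ is the law of $(\pi_i(W))_{V_i\in\mathbf X}$ weighted by $P(\mathbf v\mid do(\mathbf x),W)$. It is a measure on $[\eta,1]^{|\mathbf X|}$ with total mass $P(\mathbf v\mid do(\mathbf x))$. By Steps 1 and 2, the left side of (7) is the same in both models.

*Step 4: (7) determines $\nu$.* Fix $b\ge1$. The time for the block count to fall to $b$ is a sum of independent exponentials with rates $\binom k2$, $k>b$. Chernoff's bound gives $\Pr(B_s>b)=O(e^{-\lambda s})$ for every $\lambda<\binom{b+1}2$. On the other hand, $\Pr(B_s=b)\ge\Pr(B_1=b)\,e^{-\binom b2(s-1)}$ for $s\ge1$. Hence $\Pr(B_s>b)=o(\Pr(B_s=b))$ as $s\to\infty$.

It follows that a bounded sequence $(a_b)$ with $E[a_{B_s}]=0$ for all $s$ must vanish, since otherwise its first nonzero term would dominate. Apply this to the difference of (7) between the two models, one coordinate at a time. We obtain $\int\prod_i\pi_i^{b_i}\,d(\nu-\nu')=0$ whenever all $b_i\ge1$. So the signed measure $(\prod_i\pi_i)(\nu-\nu')$ has all moments zero and vanishes. Since $\pi_i\ge\eta$, we get $\nu=\nu'$. In particular their total masses agree. □

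#### A.1.7 Proof of Theorem 4

*Step 1: approximate moments.* Fix $I$ with $|I|\in\{1,2\}$. If redrawing $U_j$ changes exactly the coordinates $I$, the topologically first of them must be a child of $U_j$. So the measure
$$\mu_I=\sum_j\beta_j(I)\,z_j^T\,\delta_{z_j}$$
has at most $2d$ atoms, where $\delta_z$ denotes a point mass.

In (1), the weight of $J=\{j\}$ lies between $\zeta_j(1-Le^{-t})$ and $\zeta_j$. The sets with $|J|\ge2$ have total weight at most $L^2e^{-2t}/2$. These two errors have opposite signs. Hence $F_I(T+\ell)$ is within $L^2e^{-2T}$ of the $\ell$th moment of $\mu_I$.

By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ all the estimates $\hat F_I$ have error at most $e^{-2T}$. On this event every moment is estimated within $\delta$. The Hankel matrix then has error at most $(2d+1)\delta$ in operator norm, so for all $p$,
$$\int p^2d\mu_I+(2d+1)\delta\|p\|_2^2\ \le\ p^\top H_Ip\ \le\ \int p^2d\mu_I+3(2d+1)\delta\|p\|_2^2.\tag{8}$$

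*Step 2: strong atoms are found.* Suppose $\beta_j(I)\ge\beta_0$ and $p(z_j)=1$. Then (8) gives $p^\top H_Ip\ge\beta_0z_j^T\ge\theta$. So $z_j\in\mathcal Z_I$.

*Step 3: nothing far from the atoms is found.* Let $z$ be at distance at least $\gamma/4$ from every atom of $\mu_I$. Take $p(u)=\prod_j(u-z_j)/(z-z_j)$, where the product runs over the atoms. Then $p(z)=1$, $\int p^2d\mu_I=0$, and $\|p\|_2\le\|p\|_1\le(8/\gamma)^{2d}$. By (8) and the choice of $T$,
$$p^\top H_Ip\le3(2d+1)\delta(8/\gamma)^{4d}=\tfrac67\theta .$$
So $z\notin\mathcal Z_I$.

*Step 4: conclusion.* Every $U_j$ has a child, so by Proposition 1 and Step 2 every $z_j$ lies in some $\mathcal Z_{\{i\}}$. By Step 3, every retained point is at distance less than $\gamma/4$ from some $z_j$. The clusters therefore correspond exactly to the exogenous variables.

The cluster of $U_j$ meets $\mathcal Z_I$ if $\beta_j(I)\ge\beta_0$, and it misses $\mathcal Z_I$ if $\beta_j(I)=0$. By Proposition 1, Rules 1 and 2 add exactly the edges of $G$.

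For the running time, $H_I$ is positive definite by (8). So $\min_{p(z)=1}p^\top H_Ip=1/(v^\top H_I^{-1}v)$, where $v=(1,z,\dots,z^{2d})$. Each of the at most $n^2\le L^2$ sets $\mathcal Z_I$ is thus given by one univariate polynomial inequality of degree $4d$. Finally, $e^{4T}$ is polynomial in the stated quantities. □

### A.2 Comparisons with Other Works

Several ingredients have classical antecedents.

- Expanding the resemblance of relatives according to the factors they share, as in (1), is standard in quantitative genetics [20].
- Separating sources by their time scales underlies second-order blind source separation for linear mixtures [21].
- Pairs that differ in one noise variable are used for causal representation learning in [22]. There the pairs are supplied as data, whereas we recover their law from ordinary samples.
- Hierarchical causal models [23] exploit confounders that are constant within groups. Our confounders vary within the observed domains and become constant only after extrapolation.

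Wu and Mao [12] identify joint laws of potential outcomes from several randomized trials, by assuming that one cross-world conditional is invariant. Theorem 2 uses no experiments and, apart from the leak, places no restriction on the counterfactual law. Its substantive assumption concerns how domains are generated.

### A.3 Discussion on Assumptions

**The leak cannot be replaced by positivity.** Let $U_1,U_2,U_3$ be Bernoulli$(1/4)$, and let $X=U_1\oplus U_3$. The equations $Y=U_2\oplus U_3$ and $Y=X\oplus U_1\oplus U_2$ define the same map from $\mathbf U$ to $(X,Y)$. The two models therefore give the same data under any drift. In both, every value has positive probability given the parents and the confounder. Yet $P(Y=1\mid do(X=1))$ is $3/8$ in the first and $5/8$ in the second.

**The exogenous variables must drift separately.** Suppose the whole vector $\mathbf U$ drifts as one variable. Then $Z$ is the Wright–Fisher process started at $P(\mathbf V\mid W)$, and it depends on the SCM only through its observational distributions.

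**Theorem 1 needs a condition on the speeds.** Let $U_1\to X$ and $U_2\to Y$ be additional private causes with equal laws and equal speeds. If a binary context swaps their roles, the data do not change, but both become confounders in the diagram. We do not know whether Theorem 2's conclusion about counterfactuals survives resonance.

**The drift law.** Theorems 1 and 4 use only the sampling rule for two units. They hold for any neutral drift in which two lineages merge at a constant rate, including drift with sudden bottlenecks. Theorems 2 and 3 use the Wright–Fisher rule at all orders. That rule has testable consequences: by (2), the speeds found at order 2 fix the possible exponents at every higher order. Throughout, the law of the context must be the same in all cohorts.
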